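# A short proof of convergence for the Pang–Fukushima penalty method for quasi-variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pang and Fukushima proposed to solve a quasi-variational inequality through a sequence of penalized variational inequalities. Their main theorem assumes continuous data, constraints that are smooth and convex in the decision variable, bounded multiplier estimates, and penalty parameters tending to infinity. It states that a limit point of the iterates is a solution if the extended Mangasarian–Fromovitz condition holds there. We prove this theorem, under its original hypotheses, by using one inequality twice. The proof needs no Karush–Kuhn–Tucker theorem, no normalization of multipliers, no further subsequence, and no limit of gradients. The same argument applies to generalized Nash games with continuous, player-convex, possibly nonsmooth data, under a Slater-type condition at the limit point.

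**Keywords:** Quasi-variational inequalities, penalty method, augmented Lagrangian, constraint qualification, generalized Nash equilibrium

## 1 Introduction

A quasi-variational inequality (QVI) is a variational inequality (VI) whose feasible set moves with the unknown. Such problems describe convex games in which the strategies available to a player depend on the choices of the others; see Harker [6]. Pang and Fukushima [13] introduced a method that penalizes the moving constraints and so reduces a QVI to a sequence of VIs on a fixed set. Their main result [13, Theorem 3] concerns smooth convex constraints, bounded multiplier estimates, and penalty parameters tending to infinity. It says that a limit point of the iterates solves the QVI if it satisfies the extended Mangasarian–Fromovitz constraint qualification (EMFCQ). Feasibility of the limit point is part of the conclusion.

The proof in [13] passes through Karush–Kuhn–Tucker (KKT) systems. A normalization and compactness argument transfers the constraint qualification to the subproblems, and the KKT theorem supplies their multipliers. A second normalization argument bounds these multipliers. A further passage to the limit gives a KKT point of the QVI, which is a solution by convexity.

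Kanzow [7] and Kanzow and Steck [8, 9] developed this approach for QVIs and games, allowing inexact KKT points of the subproblems and weaker constraint qualifications. Bueno, Haeser, Lara, and Rojas [2] extended it to quasi-equilibrium problems. Kanzow and Steck [10] also gave a primal analysis in Banach spaces, based on nonemptiness and a Mosco-type continuity of the moving set. They obtain that continuity from a constraint qualification at a feasible point by means of a metric regularity theorem [10, Lemma 3.4 and Corollary 3.5]. These works go beyond [13] in directions that we do not pursue.

The objective of the present paper is a direct proof of the theorem of Pang and Fukushima. We use convexity at the start, to replace the constraint gradients in the penalized VI by differences of function values. Testing the resulting inequality at one fixed point bounds the penalty weights, which forces feasibility. Testing it at an arbitrary feasible point gives the QVI. The only auxiliary fact is Gordan's alternative [5], whose short proof is included.

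The ingredients have precedents. Bounding multipliers by evaluating a Lagrangian inequality at a Slater point is classical in convex programming; see, for instance, Nedić and Ozdaglar [12]. The link between the Mangasarian–Fromovitz condition and bounded multipliers is due to Gauvin [4]. For exact penalization of games, Facchinei and Kanzow [3] used the EMFCQ, and Ba and Pang [1] used Slater-type conditions. A short step along a Mangasarian–Fromovitz direction, which is how we obtain our test point, appears for feasible points in [8, Lemma 9]. For games with a fixed, nonempty joint feasible set, Konnov [11, (12) and Theorem 2] derives a similar inequality in function values and proves convergence by testing with feasible points. What we add is the observation that the test point need not be known to be feasible. It only has to lower the active and violated constraints at the limit point. One such point serves for all late iterations, so the motion of the feasible set never has to be analyzed.

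## 2 The QVI and the penalty method

We keep the notation of [13]. Let $F:\Re^n\to\Re^n$, $G:\Re^{2n}\to\Re^m$, and $H:\Re^n\to\Re^\ell$ be given, and put

$$\mathbf X\equiv\{y\in\Re^n: H(y)\le 0\},\qquad K(x)\equiv\{y\in\mathbf X: G(x,y)\le 0\}.$$

A vector $x$ solves the QVI $(F,G,H)$ if $x\in K(x)$ and

$$(y-x)^TF(x)\ge 0,\qquad\forall\, y\in K(x).$$

**The penalty method.** Take positive scalars $\rho_k$ and vectors $u^k\in\Re^m$. The $k$-th iterate is any $x^k\in\mathbf X$ that satisfies

$$(y-x^k)^T\Big[F(x^k)+\sum_{i=1}^m\lambda_i^k\,\nabla_yG_i(x^k,x^k)\Big]\ge 0,\qquad\forall\, y\in\mathbf X,\tag{1}$$

where the *penalty weights* are

$$\lambda_i^k\equiv\max\big(0,\;u_i^k+\rho_k\,G_i(x^k,x^k)\big).$$

### 2.1 Positive linear independence

Vectors $v^1,\dots,v^r$ are *positively linearly independent* if $\sum_s c_sv^s=0$ with all $c_s\ge0$ forces every $c_s$ to vanish. We need the following half of Gordan's alternative [5]: *for such vectors there exists $d$ with $d^Tv^s<0$ for all $s$.*

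To see this, let $p$ be the point of least Euclidean norm in their convex hull. Then $p\neq0$ by hypothesis, and $p^T(v^s-p)\ge0$ by minimality. Hence $d=-p$ satisfies $d^Tv^s\le-\|p\|^2<0$. For the empty family, take $d=0$.

## 3 Convergence of the penalty method

The following is Theorem 3 of [13]. The hypothesis on the vectors (2) is the EMFCQ, which is written out as implication (11) in that paper.

**Theorem 1** (Pang and Fukushima) Assume that

(a) $F$ and $G$ are continuous, and $G_i(x,\cdot)$ is convex and continuously differentiable for every $i$ and every $x\in\mathbf X$;

(b) every $H_j$ is convex and continuously differentiable, and $\mathbf X$ is nonempty and compact;

(c) $\{\rho_k\}$ increases strictly to $\infty$, and $\{u^k\}$ is bounded.

Suppose that a subsequence $\{x^k:k\in\kappa\}$ of the iterates converges to $x^\infty$, and put

$$\alpha\equiv\{i:G_i(x^\infty,x^\infty)\ge0\},\qquad\gamma\equiv\{j:H_j(x^\infty)=0\}.$$

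If the vectors

$$\nabla_yG_i(x^\infty,x^\infty)\quad(i\in\alpha),\qquad\nabla H_j(x^\infty)\quad(j\in\gamma)\tag{2}$$

are positively linearly independent, then $x^\infty$ solves the QVI $(F,G,H)$.

*Proof.* Throughout, $k$ ranges over $\kappa$. Since $\mathbf X$ is closed, $x^\infty\in\mathbf X$. By (c) and the continuity of $G$,

$$\lambda_i^k=0\ \text{ for large }k\ \text{ if } i\notin\alpha,\qquad\quad\lambda_i^k\to\infty\ \text{ if } G_i(x^\infty,x^\infty)>0.\tag{3}$$

Convexity gives $(y-x^k)^T\nabla_yG_i(x^k,x^k)\le G_i(x^k,y)-G_i(x^k,x^k)$. Therefore (1) yields, for all large $k$,

$$(y-x^k)^TF(x^k)\ \ge\ \sum_{i\in\alpha}\lambda_i^k\,\big[\,G_i(x^k,x^k)-G_i(x^k,y)\,\big],\qquad\forall\,y\in\mathbf X.\tag{4}$$

For fixed $y$, the left side tends to $(y-x^\infty)^TF(x^\infty)$, and the $i$-th bracket tends to $G_i(x^\infty,x^\infty)-G_i(x^\infty,y)$.

*Feasibility.* By Subsection 2.1, some $d$ has a negative inner product with each of the vectors (2). Since $H_j(x^\infty)<0$ for $j\notin\gamma$, we can fix $t>0$ so small that $z\equiv x^\infty+td$ satisfies

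$$z\in\mathbf X\qquad\text{and}\qquad G_i(x^\infty,z)<G_i(x^\infty,x^\infty),\quad\forall\,i\in\alpha.\tag{5}$$

Take $y=z$ in (4). The left side is bounded and every bracket has a positive limit, so the nonnegative weights $\lambda_i^k$, $i\in\alpha$, are bounded. By (3), $G(x^\infty,x^\infty)\le0$; that is, $x^\infty\in K(x^\infty)$.

*The variational inequality.* Take any $y\in K(x^\infty)$ in (4). Every bracket has a nonnegative limit, because $G_i(x^\infty,x^\infty)\ge0\ge G_i(x^\infty,y)$ for $i\in\alpha$. The weights are nonnegative and bounded, so the right side has a nonnegative lower limit. Hence $(y-x^\infty)^TF(x^\infty)\ge0$. □

The constraint qualification is used once, at $x^\infty$, and no multipliers for $H$ are introduced. The proof also avoids the limit $\nabla_yG_i(x^k,x^k)\to\nabla_yG_i(x^\infty,x^\infty)$, on which the KKT argument relies. That limit is valid, but it requires a theorem on the convergence of gradients of convex functions [14, Theorem 25.7], since (a) postulates continuity of $\nabla_yG_i$ only in its second argument.

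The convexity of $H$, the boundedness of $\mathbf X$, and the monotonicity of $\{\rho_k\}$ were not used. The first two serve in [13] to ensure that the iterates exist.

### 3.1 Extension to a nonsmooth generalized Nash game

Neither (4) nor (5) contains a derivative of the constraints. As a by-product, the argument applies to games without differentiability, a possibility mentioned in [13, Subsection 3.1].

Let $x=(x^\nu)_{\nu=1}^N\in\Re^n$ collect the strategies of $N$ players, and let $x^{-\nu}$ denote those of the rivals of player $\nu$. The vector $x$ is a *generalized Nash equilibrium* if, for every $\nu$, the strategy $x^\nu$ belongs to the set

$$\{y^\nu\in X^\nu: g_i^\nu(x^{-\nu},y^\nu)\le0,\ i=1,\dots,m_\nu\}$$

and minimizes $\theta_\nu(x^{-\nu},\cdot)$ on it. In the $k$-th penalized game of [13], player $\nu$ takes $x^{-\nu}$ as given and solves

$$\begin{aligned}&\text{minimize}\quad\theta_\nu(x^{-\nu},x^\nu)+\frac1{2\rho_k}\sum_{i=1}^{m_\nu}\max\big(0,\,u_i^{k,\nu}+\rho_k\,g_i^\nu(x^{-\nu},x^\nu)\big)^2\\&\text{subject to}\quad x^\nu\in X^\nu.\end{aligned}\tag{6}$$

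**Theorem 2** Let each $X^\nu$ be closed and convex, and let each $\theta_\nu$ and $g_i^\nu$ be continuous on $\Re^n$ and convex in $x^\nu$. Let $0<\rho_k\to\infty$, and let $\{u^k\}$ be bounded. Suppose that $x^k$ is a Nash equilibrium of (6) and that a subsequence $\{x^k:k\in\kappa\}$ converges to $x^\infty$. If for every $\nu$ there exists $z^\nu\in X^\nu$ with

$$g_i^\nu(x^{\infty,-\nu},z^\nu)<g_i^\nu(x^\infty),\qquad\forall\,i\in\alpha_\nu\equiv\{i:g_i^\nu(x^\infty)\ge0\},$$

then $x^\infty$ is a generalized Nash equilibrium.

*Proof.* Fix $\nu$, $k\in\kappa$, and $y^\nu\in X^\nu$, and write $w^k\equiv(x^{k,-\nu},y^\nu)$. The function $\phi_i(s)\equiv\max(0,u_i^{k,\nu}+\rho_ks)^2/(2\rho_k)$ is nondecreasing and differentiable. Its derivative at $g_i^\nu(x^k)$ is $\lambda_i^k\equiv\max(0,u_i^{k,\nu}+\rho_kg_i^\nu(x^k))$.

For $t\in(0,1]$, player $\nu$ gains nothing by moving to $x^{k,\nu}+t(y^\nu-x^{k,\nu})$. By convexity of the data and monotonicity of $\phi_i$,

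$$0\le t\,[\theta_\nu(w^k)-\theta_\nu(x^k)]+\sum_{i=1}^{m_\nu}\Big\{\phi_i\big(g_i^\nu(x^k)+t\,[g_i^\nu(w^k)-g_i^\nu(x^k)]\big)-\phi_i\big(g_i^\nu(x^k)\big)\Big\}.$$

Divide by $t$ and let $t\downarrow0$. As in (3), the weights with $i\notin\alpha_\nu$ vanish for large $k$, and for such $k$ we obtain the analogue of (4):

$$\theta_\nu(w^k)-\theta_\nu(x^k)\ \ge\ \sum_{i\in\alpha_\nu}\lambda_i^k\,\big[\,g_i^\nu(x^k)-g_i^\nu(w^k)\,\big].$$

For $y^\nu=z^\nu$, the left side converges and the brackets have positive limits, so the weights are bounded. Since $g_i^\nu(x^\infty)>0$ would force $\lambda_i^k\to\infty$, we get $g^\nu(x^\infty)\le0$. Also, $x^{\infty,\nu}\in X^\nu$ by closedness.

For $y^\nu\in X^\nu$ with $g^\nu(x^{\infty,-\nu},y^\nu)\le0$, the brackets have nonnegative limits. Since the weights are nonnegative and bounded, $\theta_\nu(x^{\infty,-\nu},y^\nu)\ge\theta_\nu(x^\infty)$. □

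## References

Numbered items in [8], [10], and [11] are cited from the arXiv versions.

[1] Ba Q, Pang JS (2022) Exact penalization of generalized Nash equilibrium problems. *Operations Research* **70**: 1448–1464

[2] Bueno LF, Haeser G, Lara F, Rojas FN (2020) An augmented Lagrangian method for quasi-equilibrium problems. *Computational Optimization and Applications* **76**: 737–766

[3] Facchinei F, Kanzow C (2010) Penalty methods for the solution of generalized Nash equilibrium problems. *SIAM Journal on Optimization* **20**: 2228–2253

[4] Gauvin J (1977) A necessary and sufficient regularity condition to have bounded multipliers in nonconvex programming. *Mathematical Programming* **12**: 136–138

[5] Gordan P (1873) Ueber die Auflösung linearer Gleichungen mit reellen Coefficienten. *Mathematische Annalen* **6**: 23–28

[6] Harker PT (1991) Generalized Nash games and quasi-variational inequalities. *European Journal of Operational Research* **54**: 81–94

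[7] Kanzow C (2016) On the multiplier-penalty-approach for quasi-variational inequalities. *Mathematical Programming* **160**: 33–63

[8] Kanzow C, Steck D (2016) Augmented Lagrangian methods for the solution of generalized Nash equilibrium problems. *SIAM Journal on Optimization* **26**: 2034–2058. arXiv:1807.04474

[9] Kanzow C, Steck D (2018) Augmented Lagrangian and exact penalty methods for quasi-variational inequalities. *Computational Optimization and Applications* **69**: 801–824

[10] Kanzow C, Steck D (2019) Quasi-variational inequalities in Banach spaces: Theory and augmented Lagrangian methods. *SIAM Journal on Optimization* **29**: 3174–3200. arXiv:1810.00406

[11] Konnov IV (2020) Decomposable penalty method for generalized game problems with joint constraints. arXiv:2003.09707

[12] Nedić A, Ozdaglar A (2009) Approximate primal solutions and rate analysis for dual subgradient methods. *SIAM Journal on Optimization* **19**: 1757–1780

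[13] Pang JS, Fukushima M (2005) Quasi-variational inequalities, generalized Nash equilibria, and multi-leader-follower games. *Computational Management Science* **2**: 21–56

[14] Rockafellar RT (1970) *Convex analysis*. Princeton University Press, Princeton
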